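# The Price of Modularity: A Critical Rank for Two-Stage Attribution under One Weak Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage attribution methods such as SMART reconstruct each environment separately and then compare the reconstructions to find the features whose loadings changed. We determine what this separation costs in a one-factor Gaussian model. There are a fixed number $K$ of paired $n\times p$ matrices with $p/n\to\gamma$, a delocalized loading vector of known squared norm $\theta$, and one loading shift of small norm. Suppose that $\sqrt\gamma/K<\theta<\sqrt\gamma$ and that the first stage keeps the top $R$ principal components of each matrix. We prove a phase transition at $R=\alpha_*n$, for an explicit $\alpha_*>0$. If $R/n$ stays bounded below $\alpha_*$ and $R\gg\log p$, the smallest shift that the best second stage can locate has order $(\log p/R)^{1/4}$. If $R\le\log p$, even shifts of a small constant size cannot be located. If $R/n$ stays bounded above $\alpha_*$, a polynomial-time second stage attains $\sqrt{\log p/n}$, which is optimal even with the raw data. Optimal attribution therefore needs a positive fraction of all principal components, although the signal has rank one. We also find the critical rank for the best orthogonally equivariant first stage.

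## 1 Introduction

When the same units are measured in several environments, one often wants to know which features changed their relation to the latent factors. SMART (Anonymous) does this in two stages. Stage I reconstructs the signal of each environment separately, for instance by principal component analysis (PCA). Stage II aligns the reconstructions and selects the changed loadings. The support recovery guarantee, Theorem 3.6 of that paper, allows weak factors provided their squared strength $\sigma_{\mathbf B}^2$ diverges.

We ask how far this guarantee can be extended. One could design a better Stage II, or let Stage I keep more components than the true rank. A lower bound for the raw data cannot tell us what either change achieves, because Stage II never sees the raw data. We therefore treat the Stage I outputs as the observations and optimize over all second stages.

For one Gaussian-noise factor model with $p/n\to\gamma$, a delocalized baseline of strength $\sigma_{\mathbf B}^2=\theta$ and a shift of small norm, the answer is as follows.

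| Factor strength | Stage I rank | Order of the smallest locatable shift |
|---|---|---|
| $\theta>\sqrt\gamma$ | $R\ge1$ | $\sqrt{\log p/n}$ |
| $\sqrt\gamma/K<\theta<\sqrt\gamma$ | $R\le\log p$ | at least a constant |
| $\sqrt\gamma/K<\theta<\sqrt\gamma$ | $\log p\ll R\le(\alpha_*-\varepsilon)n$ | $(\log p/R)^{1/4}$ |
| $\sqrt\gamma/K<\theta<\sqrt\gamma$ | $R\ge(\alpha_*+\varepsilon)n$ | $\sqrt{\log p/n}$ |

The first row follows quickly from classical results. The other three are our contribution. With PCA of fixed rank, attribution of vanishing shifts extends down to $\theta=\sqrt\gamma$ and no further. A joint analysis of the raw data keeps the optimal rate down to $\sqrt\gamma/K$. In between, the two-stage rate jumps from $(\log p/n)^{1/4}$ to $(\log p/n)^{1/2}$ at a critical rank.

Below $\sqrt\gamma$, no single component is appreciably correlated with the factor, but each has slightly distorted second moments in its direction. A $2\times2$ matrix $\Lambda$ sums these distortions over the retained components. The environments can be aligned when $(K-1)\lambda_{\max}(\Lambda)>1$. We prove the converse by a second moment calculation, which an entropy inequality makes sharp.

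## 2 Related Work

**Weak Factors.** The value $\sqrt\gamma$ is the spectral threshold of Baik, Ben Arous & Péché (2005); see also Paul (2007) and Benaych-Georges & Nadakuditi (2012). Zhu (2019) gives lower bounds for inference under weak factors. Fan, Yan & Zheng (2024) test individual loadings for breaks. Yang, Sen & Lu (2026) find sharp thresholds for several spiked views. All of these works assume access to the raw data.

**Separate Versus Joint PCA.** The closest work concerns merging locally computed components. Fan, Wang, Wang & Zhu (2019) show that averaging local projections can match pooled PCA when each local signal is strong enough. Baharav, Nicol, Irizarry & Ma (2025) derive the thresholds for stacking the data and for stacking their leading singular vectors. These are analyses of particular merging rules at fixed rank. Our lower bound covers every merging rule and allows rank proportional to $n$. To our knowledge, both the critical rank and the attribution rates are new.

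**Techniques.** Conditional second moments for spiked models were developed by Banks et al. (2018) and Perry et al. (2018). Dudeja, Ma & Maleki (2020) use them with Haar frames in phase retrieval. Gaussian tilting of spherical integrals appears in Guionnet & Maïda (2005). Our estimator adapts the non-backtracking operator of Krzakala et al. (2013), and our criterion has the same Kesten–Stigum form. Its norm bound uses the argument of Haagerup (1979), in the free product form of Ricard & Xu (2006).

## 3 Methodology

### 3.1 Stage I: Separate Truncation

We observe
$$X^{(k)}=f\,b^{(k)\top}+Z^{(k)}\in\mathbb R^{n\times p},\qquad k=1,\dots,K,$$
where all noise entries are independent $N(0,1)$. The numbers $K\ge2$ and $\theta>0$ are fixed and known, and $p/n\to\gamma\in(0,\infty)$.

*Condition* (A1). The factor satisfies $\|f\|_2^2=n$ and $\|f\|_\infty\le C_0$. The baseline loading satisfies $\|b\|_2^2=\theta$ and $\|b\|_\infty\le C_0\sqrt{\theta/p}$. Here $C_0\ge1$ is a constant.

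*Condition* (A2). For some $1\le k_0<K$, we have $b^{(k)}=b$ for $k\le k_0$ and $b^{(k)}=b+\delta$ for $k>k_0$. The shift satisfies $\|\delta\|_2\le\epsilon_0$, and $|\delta_j|\ge\beta$ on its support $\mathcal S^*$.

Condition (A1) describes a bounded factor whose weak effect is spread across the features. Condition (A2) describes one change, and $K=2$ is the pairwise setting of SMART. Write $\mathcal P(\beta)$ for this class, where $0<\beta\le\epsilon_0$.

Stage I returns the best rank-$R$ approximation $\tilde M^{(k)}$ of each $X^{(k)}$, as in Example 1 of the SMART paper. We denote its singular vectors by $u_i^{(k)},v_i^{(k)}$, $i\le R$. A *Stage II* is any estimator $\hat{\mathcal S}$ based on $\tilde M^{(1)},\dots,\tilde M^{(K)}$.

### 3.2 The Critical Rank

Let $\theta<\sqrt\gamma$. Put $t_\pm=(1\pm\sqrt\gamma)^2$ and $z_\theta=(1+\theta)(1+\gamma/\theta)>t_+$. Define
$$\nu(dt)=\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t}\,dt,\qquad
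h(t)=\frac1{z_\theta-t}\begin{pmatrix}1+\gamma/\theta&\sqrt{\gamma t/\theta}\\ \sqrt{\gamma t/\theta}&\gamma+\gamma/\theta\end{pmatrix}.$$
The Marchenko–Pastur measure $\nu$ lives on $[t_-,t_+]$ and has mass $1\wedge\gamma$. The matrix $h(t)$ will be the limiting covariance of the rescaled coordinates of $f$ and $b$ along a singular pair with squared singular value $nt$.

Set $\gamma_1=1$ and $\gamma_2=\gamma$. For a Borel set $\mathcal W$ with $\nu(\mathcal W)<1\wedge\gamma$, define a symmetric $2\times2$ matrix by
$$\Lambda_{aa}=\frac1{\gamma_a}\left[\int_{\mathcal W}(h_{aa}-1)^2d\nu+\frac{\{\int_{\mathcal W}(h_{aa}-1)\,d\nu\}^2}{\gamma_a-\nu(\mathcal W)}\right],\qquad
\Lambda_{12}=\frac1{\sqrt\gamma}\int_{\mathcal W}h_{12}^2\,d\nu.\tag{1}$$
Let $\lambda(\mathcal W)$ be its largest eigenvalue. Let $\mathcal W_\alpha$ be the interval of $\nu$-mass $\alpha$ that ends at $t_+$.

**Lemma 3.1.** *The value $\lambda(\mathcal W)$ strictly increases when positive mass is added to $\mathcal W$. As $\alpha$ runs from $0$ to $1\wedge\gamma$, the value $\lambda(\mathcal W_\alpha)$ increases continuously from $0$ to $\theta/(\sqrt\gamma-\theta)$.*

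For $\sqrt\gamma/K<\theta<\sqrt\gamma$, there is therefore a unique $\alpha_*\in(0,1\wedge\gamma)$ with
$$(K-1)\,\lambda(\mathcal W_{\alpha_*})=1.\tag{2}$$
For $\theta\le\sqrt\gamma/K$, set $\alpha_*=1\wedge\gamma$. As an example, take $K=2$ and $\gamma=1$. Numerical quadrature gives $\alpha_*\approx0.035$ at $\theta=0.6$, and $\alpha_*\to1$ as $\theta\downarrow1/2$.

### 3.3 Stage II: Two Estimators

Below the critical rank we threshold the leverage scores of the last environment. For a large constant $C_1$, let
$$\hat{\mathcal S}_{\rm lev}=\Big\{j:\ p\sum_{i\le R}(v^{(K)}_{ij})^2>R+C_1\sqrt{R\log p}\Big\}.$$

Above the critical rank, fix $\alpha\in(\alpha_*,1\wedge\gamma)$ and use the first $\lfloor\alpha n\rfloor$ components as follows.

**Step 0: Binning.** Split $\mathcal W_\alpha$ into finitely many intervals, called bins. Let $h^\circ$ equal the $\nu$-average of $h$ on each bin, and define $\Lambda^\circ$ by (1) with $h^\circ$ in place of $h$. Take the bins fine enough that $\Lambda^\circ$ has positive entries and
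$$\mu:=(K-1)\lambda_{\max}(\Lambda^\circ)>1.$$
Assign component $i$ to the bin containing the left endpoint of $\mathcal W_{i/n}$. Write $h_i^\circ$ for the value of $h^\circ$ there.

**Step 1: Reweighting.** Put $d_a=-\int_{\mathcal W_\alpha}(h_{aa}-1)d\nu/(\gamma_a-\alpha)$. For each environment form
$$A_k=\begin{pmatrix}d_1I_n&0\\0&d_2I_p\end{pmatrix}+\sum_{i\le\alpha n}\begin{pmatrix}u_i^{(k)}&0\\0&v_i^{(k)}\end{pmatrix}\{h_i^\circ-I_2-\operatorname{diag}(d_1,d_2)\}\begin{pmatrix}u_i^{(k)}&0\\0&v_i^{(k)}\end{pmatrix}^{\!\top}.$$

**Step 2: Alignment.** Let $J=\mathbf 1\mathbf 1^\top-I_K$ and $\mathbf J=J\otimes I_{n+p}$. Form the non-backtracking matrix
$$\mathbf N=\operatorname{diag}(A_1,\dots,A_K)\,\mathbf J.$$
Let $\xi=(\xi_1,\dots,\xi_K)$ be a unit right eigenvector for its eigenvalue nearest to $\mu$.

**Step 3: Selection.** Let $\hat y$ consist of the last $p$ coordinates of $\xi_K$. Return
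$$\hat{\mathcal S}_{\rm nb}=\{j:|\hat y_j|>3\sqrt{\log p/p}\}.$$

### 3.4 Limits of Support Selection

We first state the lower bound.

**Theorem 3.2.** *Let $0<\theta<\sqrt\gamma$ and $0<\alpha<\alpha_*$. There are constants $c,\bar C>0$, depending only on $(\gamma,\theta,K,\alpha)$, with the following property. If $C_0\ge\bar C$, $1\le R\le\alpha n$ and*
$$\beta\le c\min\{1,(\log p/R)^{1/4}\},$$
*then every Stage II satisfies $\inf_{\mathcal P(\beta)}\mathbb P(\hat{\mathcal S}=\mathcal S^*)\to0$.*

*This remains true if Stage II receives all singular values of every $X^{(k)}$ and is told that exactly one feature changed, by exactly $\beta$, in the last environment.*

Theorem 3.2 places no computational restriction on Stage II. The next result shows that its rate and its rank threshold are both sharp.

**Theorem 3.3.** *Fix $C_0$ and $\alpha\in(0,1\wedge\gamma)$. In each case below there are constants $\epsilon_0,C>0$ for which $\inf_{\mathcal P(\beta)}\mathbb P(\hat{\mathcal S}=\mathcal S^*)\to1$.*

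*(i) We have $\theta<\sqrt\gamma$, $\log p\le R\le\alpha n$, $\beta\ge C(\log p/R)^{1/4}$ and $\hat{\mathcal S}=\hat{\mathcal S}_{\rm lev}$.*

*(ii) We have $\sqrt\gamma/K<\theta<\sqrt\gamma$, $\alpha>\alpha_*$, $R\ge\alpha n$, $\beta\ge C\sqrt{\log p/n}$ and $\hat{\mathcal S}=\hat{\mathcal S}_{\rm nb}$.*

*(iii) We have $\theta>\sqrt\gamma$, $R\ge1$, $\beta\ge C\sqrt{\log p/n}$ and $\hat{\mathcal S}=\{j:|v_{1j}^{(K)}|>3\sqrt{\log p/p}\}$.*

*If $\beta\le\frac12\sqrt{\log p/n}$, the infimum tends to zero for every estimator, including those that use the raw data.*

*Remark* 3.4. The guarantees for SMART improve as the Frobenius error of Stage I decreases. For large $R$, the squared error of rank-$R$ PCA has order $nR$. In the range $\sqrt\gamma/K<\theta<\sqrt\gamma$, the truncations that permit optimal attribution are thus those with the worst order of reconstruction error. This does not contradict the SMART theorem, which requires diverging strength.

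## 4 Extensions: Equivariant First Stages

The obstruction is not specific to hard truncation. Call a first stage $\Psi$ *equivariant* if $\Psi(UXV^\top)=U\Psi(X)V^\top$ for all orthogonal $U,V$. Singular value shrinkage and nuclear norm penalization are examples. Define
$$\alpha_{**}=\inf\{\nu(\mathcal W):(K-1)\lambda(\mathcal W)>1\}.$$

**Theorem 4.1.** *Let $\sqrt\gamma/K<\theta<\sqrt\gamma$. Then $0<\alpha_{**}\le\alpha_*$. For $\alpha<\alpha_{**}$, Theorem 3.2 holds for all equivariant first stages whose outputs have rank at most $R\le\alpha n$. For $\alpha>\alpha_{**}$, some equivariant first stage of rank at most $\alpha n$ admits a second stage with the guarantee of Theorem 3.3(ii).*

## 5 Conclusion

In the one-factor Gaussian model, separate low-rank reconstruction costs nothing in rate when each environment is above the spectral threshold. When only the pooled data are above it, the cost is governed by the critical rank (2). We have not treated the boundary $R/n\to\alpha_*$, several factors, non-Gaussian likelihoods, or first stages that are not equivariant.

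## A Proofs of the Theoretical Guarantees

We write "whp" for "with probability tending to one". It suffices to treat an arbitrary sequence of parameters. Passing to subsequences, we may assume that $k_0$ is fixed and that each $\|b^{(k)}\|_2^2$ converges.

Put $n_1=n$ and $n_2=p$. Let $\Pi_1,\Pi_2$ project $\mathbb R^{n+p}$ onto its first $n$ ("left") and last $p$ ("right") coordinates. Subscripts $ab$ denote the corresponding blocks. Let $\iota(r)=-\frac12\log(1-r^2)$.

We use the following standard facts about the squared singular values $t_i$ of $X/\sqrt n$ (Benaych-Georges & Nadakuditi, 2012). The measure $n^{-1}\sum_i\delta_{t_i}$ converges to $\nu$. If the limiting strength is below $\sqrt\gamma$, then $t_1\to t_+$. If it is above $\sqrt\gamma$, then $v_1$ has a nonzero limiting squared overlap with the loading direction.

**Proof of Lemma 3.1:** Add an atom at zero to $\nu$ to obtain a measure $\nu_a$ of mass $\gamma_a$. For $z>t_+$, the transform $g(z)=\int(z-t)^{-1}d\nu_1$ is the root in $(0,1/(1+\sqrt\gamma))$ of $z=1/g+\gamma/(1-g)$. With $\varrho=\theta/\sqrt\gamma$, this gives
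$$g(z_\theta)=\frac\theta{\theta+\gamma},\qquad -g'(z_\theta)=\frac{g(z_\theta)^2}{1-\varrho^2}.$$
Substituting, and exchanging $n$ and $p$ for $a=2$, we obtain
$$\frac1{\gamma_a}\int h_{aa}d\nu_a=1,\qquad\frac1{\gamma_a}\int h_{aa}^2d\nu_a=\frac1{1-\varrho^2},\qquad\frac1{\sqrt\gamma}\int h_{12}^2d\nu=\frac\varrho{1-\varrho^2}.\tag{3}$$
Thus $\Lambda_{aa}$ is the variance under $\nu_a/\gamma_a$ of the function obtained by averaging $h_{aa}$ outside $\mathcal W$. It is nondecreasing in $\mathcal W$, and $\Lambda_{12}$ is strictly increasing. This proves monotonicity. By (3), the limit at full mass is $(\varrho^2+\varrho)/(1-\varrho^2)=\varrho/(1-\varrho)$. $\square$

### A.1 The Law of One Stage I Output

**Lemma A.1.** *Let $\zeta$ be a centered Gaussian vector of dimension $O(n)$, with covariance eigenvalues in $[c,C]$. Let $B_1,\dots,B_m$ be a fixed number of bounded symmetric matrices. Suppose that $\sum_ls_lB_l$ always has at least $cn$ singular values of size at least $c\|s\|$. Then, for large $n$, the vector $(\zeta^\top B_l\zeta)_l$ has a continuous density. This density is $O(n^{-m/2})$ everywhere and has exact order $n^{-m/2}$ at the mean.*

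**Proof of Lemma A.1:** The determinant formula for Gaussian quadratic forms bounds the characteristic function by $(1+c'\|s\|^2)^{-c'n}$. After centering, its value at $s/\sqrt n$ is $\exp\{-s^\top V_ns/2+O(\|s\|^3/\sqrt n)\}$, where $c'I\preceq V_n\preceq C'I$. Both claims follow by Fourier inversion. $\square$

Consider $X=\sqrt{n\theta}\,uv^\top+Z$ with unit vectors $u,v$ and limiting strength $\theta<\sqrt\gamma$. Write $X=\sqrt n\,U\Sigma V^\top$, choosing signs and null space bases at random. The law of $\Sigma$ does not depend on $(u,v)$. We condition throughout on spectra with the convergence properties stated above.

Set $w=(x,y)=(\sqrt n\,U^\top u,\sqrt p\,V^\top v)$ and $\kappa=\sqrt{n\theta/p}$. Given $\Sigma$, the pair $(U,V)$ has density proportional to $\exp(\kappa x^\top\Sigma y)$ relative to Haar measure. Hence the law $\pi$ of $w$ is that of $N(0,H)$ conditioned on $\|x\|^2=n$ and $\|y\|^2=p$, where
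$$H^{-1}=\begin{pmatrix}a_1I_n&-\kappa\Sigma\\-\kappa\Sigma^\top&a_2I_p\end{pmatrix}.$$

We choose $(a_1,a_2)$ to minimize the convex function $n^{-1}(na_1+pa_2-\log\det H^{-1})$. Near $(1+\theta,1+\theta/\gamma)$, this function converges to a strictly convex limit. By (3), the gradient of the limit vanishes at that point. The minimizer therefore converges to it, and $\operatorname{tr}H_{aa}=n_a$ holds exactly.

Under $N(0,H)$, the pairs $w_i=(x_i,y_i)^\top$ are independent. Their covariances satisfy $H_i=h(t_i)+o(1)$ uniformly, and $H_i$ is a uniformly Lipschitz function of $\sqrt{t_i}$.

Let $T$ be a set of retained indices that depends only on $\Sigma$. Assume $\log p\le|T|=R\le\alpha n$ with $\alpha<1\wedge\gamma$. Define $\bar H$ as follows. It equals $H_i$ on each retained pair. It is scalar on the remaining left coordinates and scalar on the remaining right coordinates, with $\operatorname{tr}\bar H_{aa}=n_a$. Its eigenvalues lie in $[c,C]$. Put
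$$(\Lambda_n)_{ab}=\frac{\|(\bar H-I)_{ab}\|_F^2}{\sqrt{n_an_b}},\qquad\lambda_n=\lambda_{\max}(\Lambda_n).$$
Then $\lambda_n\le CR/n$. If $T=\{1,\dots,R\}$ and $R/n\to\alpha'$, then $\lambda_n\to\lambda(\mathcal W_{\alpha'})$.

Let $\varphi$ be the density of $N(0,\bar H)$ relative to $N(0,I)$. With $L=(\log p)^{1/4}$, define the typical set
$$\mathcal T=\Big\{w:\ \max_m\Big\|\sum_{i\in T,\,i\le m}(w_iw_i^\top-H_i)\Big\|\le L\sqrt R\Big\}.$$

**Lemma A.2.** *We have $\pi(\mathcal T)\to1$. The density of $(u_i,v_i)_{i\in T}$ relative to Haar measure is a function $\ell(w)$ of $(w_i)_{i\in T}$. It satisfies $\ell\le e^{Cn}$ everywhere and $\ell\le p^{o(1)}\varphi$ on $\mathcal T$.*

**Proof of Lemma A.2:** Let $q$ and $q_0$ be the densities of $(\|x\|^2,\|y\|^2)$ under $N(0,H)$ and $N(0,I)$. Let $q_D$ and $\bar q_D$ be the densities of the two squared norms of the discarded coordinates under $N(0,H)$ and $N(0,\bar H)$. Put $d=(n-\|x_T\|^2,\,p-\|y_T\|^2)$.

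Under $\pi$, the density of $(w_i)_{i\in T}$ is its unconditioned Gaussian density times $q_D(d)/q(n,p)$. This factor is bounded by Lemma A.1. Kolmogorov's maximal inequality therefore gives $\pi(\mathcal T^c)\le C/L^2$.

The function $\ell$ is the ratio of this marginal density to the corresponding one under the uniform law on the two spheres. Hence
$$\ell(w)=\varphi(w)\,\frac{q_D(d)\,q_0(n,p)}{\bar q_D(d)\,q(n,p)}.$$
The density $\bar q_D$ is a product of two scaled chi-square densities, each with order $n$ degrees of freedom. On $\mathcal T$, the point $d$ is within $O(L\sqrt n)$ of its mean. Stirling's formula gives $\bar q_D(d)\ge cn^{-1}e^{-CL^2}$, and Lemma A.1 yields $\ell\le Ce^{CL^2}\varphi$. The global bound follows from $|\kappa x^\top\Sigma y|\le Cn$. $\square$

### A.2 The Lower Bound

The next inequality controls overlaps of every size with the constant that governs small overlaps.

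**Lemma A.3.** *Let $\Gamma$ be symmetric with $\|\Gamma\|<1$. Put $G_a=\bar H^{1/2}\Pi_a\bar H^{1/2}$ and $r_a=\operatorname{tr}(\Gamma G_a)/n_a$. Then*
$$\sum_an_a\iota(r_a)\le(1+\lambda_n)\operatorname{tr}\iota(\Gamma).$$

**Proof of Lemma A.3:** The function $\psi=\sqrt\iota$ is convex, since $\psi(r)$ is the $\ell_2$ norm of the nonnegative convex functions $|r|^m/\sqrt{2m}$, $m\ge1$. Each $G_a/n_a$ is positive semidefinite with trace one. Jensen's inequality in an eigenbasis of $\Gamma$ gives $\psi(r_a)\le\operatorname{tr}\{\psi(\Gamma)G_a\}/n_a$. Hence
$$\sum_an_a\iota(r_a)\le\sum_a\langle\psi(\Gamma),G_a/\sqrt{n_a}\rangle^2.$$
The Gram matrix of the two matrices $G_a/\sqrt{n_a}$ has entries $\|\bar H_{ab}\|_F^2/\sqrt{n_an_b}$, so it equals $I+\Lambda_n$. The right side is therefore at most $(1+\lambda_n)\|\psi(\Gamma)\|_F^2$. $\square$

**Lemma A.4.** *Fix $\rho_0<1$. Take two signals with $\rho=(\langle u,u'\rangle,\langle v,v'\rangle)\in[-\rho_0,\rho_0]^2$. Let $w,w'$ be their coordinates in the same Haar frames, and put $\mathcal I(\rho)=\sum_an_a\iota(\rho_a)$. Uniformly in $\rho$,*
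$$\mathbb E_{\rm Haar}\big[(\ell1_{\mathcal T})(w)\,(\ell1_{\mathcal T})(w')\big]\le p^{o(1)}\exp\Big\{\Big(\frac{\lambda_n}{1+\lambda_n}+o(R/n)\Big)\mathcal I(\rho)\Big\}.$$

**Proof of Lemma A.4:** Put $s_a=\iota'(\rho_a)/(1+\lambda_n)$ and $M=\sum_as_aG_a$. Let $\Gamma=2M\{I+(I+4M^2)^{1/2}\}^{-1}$. Then $\Gamma(I-\Gamma^2)^{-1}=M$ and $\|\Gamma\|\le1-c$.

Let $\mathbb G$ be the Gaussian law of a pair with marginals $N(0,\bar H)$ and cross-covariance $\bar H^{1/2}\Gamma\bar H^{1/2}$. At a pair with overlaps $\rho$, its log density relative to the independent pair is
$$\operatorname{tr}\iota(\Gamma)+\sum_an_as_a\rho_a-\tfrac12w^\top Bw-\tfrac12w'^\top Bw',\qquad B=\bar H^{-1/2}\Gamma M\bar H^{-1/2}.\tag{4}$$

The matrix $B$ has $2\times2$ blocks $B_i$ on the retained pairs. It takes scalar values $\tau_1,\tau_2$ on the discarded left and right coordinates. The sphere constraints and $\operatorname{tr}\bar H_{aa}=n_a$ give
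$$w^\top Bw-\operatorname{tr}(\Gamma M)=\sum_{i\in T}\big\langle B_i-\operatorname{diag}(\tau_1,\tau_2),\,w_iw_i^\top-H_i\big\rangle.$$
Since $\Gamma M=\{(I+4M^2)^{1/2}-I\}/2$, the coefficients in this sum have size and total variation $O(\|s\|^2)$. On $\mathcal T$, summation by parts bounds the sum by $CL\sqrt R\,\|s\|^2$. This is $o(R/n)\mathcal I(\rho)$, because $R\ge\log p$.

Now $\operatorname{tr}(\Gamma M)=\sum_an_as_ar_a$. By Lemma A.3 and the convexity of $\iota$, expression (4) on $\mathcal T\times\mathcal T$ is at least
$$\frac{\sum_an_a\{\iota(r_a)+\iota'(\rho_a)(\rho_a-r_a)\}}{1+\lambda_n}-o(R/n)\mathcal I(\rho)\ge\Big\{\frac1{1+\lambda_n}-o(R/n)\Big\}\mathcal I(\rho).$$
By Lemma A.2, the integrand in the statement is therefore at most
$$p^{o(1)}\exp\Big[-\Big\{\frac1{1+\lambda_n}-o(R/n)\Big\}\mathcal I(\rho)\Big]\,\frac{d\mathbb G}{dN(0,I)}(w,w').$$

The Haar law of $(w,w')$ is the standard Gaussian law conditioned on the six entries of the Gram matrices of $(x,x')$ and $(y,y')$. So the mean of the last factor is the ratio of the densities of these six statistics under $\mathbb G$ and under $N(0,I)$. The numerator is $O(n^{-3})$ by Lemma A.1. The denominator is a product of two Wishart densities, of order
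$$\prod_an_a^{-3/2}(1-\rho_a^2)^{(n_a-3)/2}\ge cn^{-3}e^{-\mathcal I(\rho)}.$$
This proves the claim. $\square$

The next lemma lets us use priors that satisfy the entrywise bounds in (A1).

**Lemma A.5.** *For each $\varepsilon\in(0,1)$ there is a constant $M$ with the following property. Let $g,g'$ be independent and uniform on $\{g\in\mathbb R^d:\|g\|_2^2=d,\ \|g\|_\infty\le M\}$. For large $d$ and all $t\in[0,1)$,*
$$\mathbb P(|\langle g,g'\rangle|>td)\le3e^{-(1-\varepsilon)d\,\iota(t)}.$$

**Proof of Lemma A.5:** Normalize a Gaussian vector whose entries are at most $M/2$ in size and whose squared norm is at least $d/4$. This shows that, for large $M$, the set has spherical measure at least $e^{-\vartheta d}$, where $\vartheta=5e^{-M^2/8}$. The spherical cap bound then gives probability at most $e^{2\vartheta d-(d-1)\iota(t)}$. This suffices when $\iota(t)\ge4\vartheta/\varepsilon$.

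For smaller $t$, use invariance under signed permutations. Over a random permutation, $\sum_ig_i^2g_i'^2$ has mean $d$. By bounded differences, it exceeds $(1+\varepsilon/2)d$ with probability at most $e^{-c\varepsilon^2d/M^8}$. Hoeffding's inequality for the signs now bounds the probability in the lemma by
$$e^{-c\varepsilon^2d/M^8}+2e^{-dt^2/(2+\varepsilon)}.$$
For large $M$, this suffices whenever $\iota(t)\le4\vartheta/\varepsilon$. $\square$

**Proof of Theorem 3.2:** Revealing more components can only help Stage II, so assume $R\ge\log p$.

Under hypothesis $j$, take $k_0=K-1$, $\delta=\beta e_j$ and $b=\sqrt\theta\,v$ with $v_j=0$. Draw $f$ and $\sqrt{p-1}\,v_{-j}$ independently from the laws in Lemma A.5. These parameters satisfy (A1) when $C_0\ge2M$.

The strengths are $\theta$ in the first $K-1$ environments and $\theta+\beta^2$ in the last. The spectra are thus independent of $(j,f,v)$, and we condition on them. By (2) and continuity in $\theta$, there is $\varepsilon>0$ such that, for small $c$, the coefficients of $\mathcal I$ in Lemma A.4 are all bounded by a number $\eta$ with
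$$K\eta\le1-4\varepsilon,\qquad\eta\le CR/n.$$
This is the $\varepsilon$ that we use in Lemma A.5.

Let $\mathbb Q$ make all retained frames independent and Haar. Let $\mathcal L_j$ be the prior average of $\prod_k\ell_k1_{\mathcal T_k}$ under hypothesis $j$. Two draws from the prior have overlaps $(\rho_1,\rho_2)$ in the first $K-1$ environments. In the last they have overlaps $(\rho_1,\rho_2')$, where
$$\rho_2'=(1-\varkappa)\rho_2+\varkappa,\qquad\varkappa=\frac{\beta^2}{\theta+\beta^2}.$$

Choose a fixed $\rho_0$ close enough to one. By Lemma A.5 and the bound $\ell\le e^{Cn}$, the region $\max_a|\rho_a|>\rho_0$ contributes $o(1)$ to $\mathbb E_{\mathbb Q}\mathcal L_j^2$.

In the remaining region, $|\rho_2'|\le(1+\rho_0)/2$. The function $\sqrt\iota$ is Lipschitz on this range, so $\iota(\rho_2')\le(1+\varepsilon)\iota(\rho_2)+C\beta^4$. Lemmas A.4 and A.5 give
$$\mathbb E_{\mathbb Q}\mathcal L_j^2\le o(1)+p^{o(1)}e^{CR\beta^4}\,\mathbb E\,e^{(1-3\varepsilon)\mathcal I(\rho)}\le p^{1/2+o(1)},$$
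provided $c$ is small. Finally, Lemma A.2 and the Cauchy–Schwarz inequality yield
$$\frac1p\sum_j\mathbb P_j(\hat{\mathcal S}=\{j\})\le o(1)+\frac1p\sum_j\big\{\mathbb E_{\mathbb Q}\mathcal L_j^2\;\mathbb Q(\hat{\mathcal S}=\{j\})\big\}^{1/2}\le o(1)+p^{-1/4+o(1)}.\tag{5}$$
$\square$

### A.3 The Upper Bounds

In the singular basis of $X^{(k)}$, the matrix $A_k$ becomes a deterministic matrix $D$. By construction,
$$n^{-1}\operatorname{tr}D_{aa}\to0,\qquad\|D_{ab}\|_F^2/\sqrt{n_an_b}\to\Lambda^\circ_{ab}.$$
Delete one discarded left coordinate and one discarded right coordinate to obtain $D'$.

Let $O_1,\dots,O_K$ be independent and Haar on $O(n-1)\times O(p-1)$. Put $A_k'=O_kD'O_k^\top$ and $\mathbf N'=\operatorname{diag}(A_k')\mathbf J$. For small fixed $\varepsilon>0$, let $P$ project onto the first $\lfloor\varepsilon n\rfloor$ left and right coordinates of each bin. Here the discarded coordinates count as one more bin. Put $P_k=O_kPO_k^\top$. Call a sequence of indices *reduced* if consecutive indices differ.

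**Lemma A.6.** *For each fixed $m$, the following hold whp.*

*(a) $\|(\mathbf N')^m\|\le C(m+1)\mu^{m/2}$, where $C$ does not depend on $m$.*

*(b) $n^{-1}\operatorname{tr}(\Pi_2A'_{k_1}\cdots A'_{k_m})=o(1)$ if $m\ge1$ and $(k_1,\dots,k_m)$ is reduced.*

*(c) $\|P_kA'_{k_1}\cdots A'_{k_m}P_{k'}\|\le C_m\sqrt\varepsilon$ if $m\ge0$ and $(k,k_1,\dots,k_m,k')$ is reduced.*

**Proof of Lemma A.6:** We use two published results.

First, independent GOE matrices and a strongly convergent deterministic family are strongly asymptotically free (Fan, Sun & Wang, 2021; the complex case is due to Male, 2012). That is, normalized traces and operator norms of all fixed polynomials converge to their values in the free limit, which has a faithful trace.

Second, independently and bi-invariantly rotated rectangular families are asymptotically free with amalgamation over $\mathcal B=\operatorname{span}(\Pi_1,\Pi_2)$ (Benaych-Georges, 2009). The conditional expectation $E$ is the limit of $a\mapsto\sum_b\Pi_b\operatorname{tr}(\Pi_ba)/n_b$. Freeness means that reduced products of $E$-centered elements are $E$-centered.

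Our matrices involve only $(\alpha+\varepsilon)n+O(1)$ columns of each Haar factor. These frames are polar factors of rectangular Gaussian matrices whose rescaled singular values stay away from zero. Realize the Gaussian matrices as off-diagonal blocks of larger GOE matrices. The frames can then be approximated in norm by polynomials in GOE matrices and coordinate projections. So $(A_k',P_k)_k$ converges strongly to a family $(a_k,p_k)_k$. The limit is the same as in the complex case, and is therefore free over $\mathcal B$. Since $E(a_k)=0$, this proves (b).

We compute norms on the $L^2$ space of the limit. This is the orthogonal sum of $\mathcal B$ and the spaces spanned by reduced products of centered elements, one space for each index pattern. Let $Q_k$ project onto the patterns that begin with $k$. A centered element $a$ of the $k$th algebra splits as
$$a=a^++a^0+a^-,\qquad a^+=Q_ka(1-Q_k),\quad a^0=Q_kaQ_k,\quad a^-=(1-Q_k)aQ_k.$$
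We have $Q_kQ_{k'}=0$ for $k\ne k'$. The only surviving terms in a reduced product therefore consist of $+$ factors, then at most one $0$ factor, then $-$ factors. Moreover, $(a^+)^*ba^+=E(a^*ba)(1-Q_k)$ for $b\in\mathcal B$.

The map $b\mapsto E(a_kba_k)$ on $\mathcal B$ is similar to $\Lambda^\circ$. A product of $i$ factors $a_k^+$ thus has squared norm at most $C\lambda_{\max}(\Lambda^\circ)^i$. Different patterns of length $i$ have orthogonal ranges, and there are $O((K-1)^i)$ patterns. Any sum of such products over distinct patterns consequently has norm at most $C\mu^{i/2}$. Taking adjoints gives the same bound for the $a_k^-$. Summing over the position of the switch from $+$ to $-$ proves (a).

For (c), center $p_k$ and $p_{k'}$ at a cost of $O(\varepsilon)$. Every surviving term begins with a $+$ factor or ends with a $-$ factor. That factor has norm $O(\sqrt\varepsilon)$, because $\|E(p_k)\|=O(\varepsilon)$. $\square$

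**Proof of Theorem 3.3(ii):** Put $u=f/\sqrt n$ and $v=b/\sqrt\theta$, viewed as vectors in $\mathbb R^{n+p}$. Write
$$\frac{b+\delta}{\|b+\delta\|}=v\cos\phi+v_\perp\sin\phi,\qquad0\le\phi\le C\epsilon_0,$$
where $v_\perp$ is a unit vector orthogonal to $v$. For $k>k_0$, let $G_k$ rotate the plane of $(v,v_\perp)$ by $\phi$. For $k\le k_0$, let $G_k=I$. Then each $A_k^0=G_k^\top A_kG_k$ comes from data with signal directions $(u,v)$. Put $\mathbf A^0=\operatorname{diag}(A_k^0)$ and $\mathbf N^0=\mathbf A^0\mathbf J$.

*Step 1 (finite-rank representation).* Choose coordinates in which $u$ and $v$ are the two deleted coordinate vectors. Given $w$, let $\Upsilon$ be the product of the two reflections that exchange $u$ with $x/\sqrt n$ and $v$ with $y/\sqrt p$. Then $(U\oplus V)\Upsilon$ is Haar on the stabilizer of $(u,v)$ and is independent of $w$. Also, $\Upsilon D\Upsilon-D$ has rank at most four.

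Extend $A'_k$ by zero on $\operatorname{span}(u,v)$. It follows that
$$A_k^0=A_k'+Y_kC_kY_k^\top,\qquad\|C_k\|\le C.$$
Here $Y_k$ has six orthonormal columns: $u$, $v$, and the images under $O_k$ of four vectors determined by $w$.

The matrix $D'$ commutes with rotations within bins, applied equally to the left and right coordinates of each retained bin. Absorbing such a rotation into $O_k$, we may assume that the last four columns of $Y_k$ lie in the range of $P_k$, for every fixed $\varepsilon$ and large $n$.

The leading $2\times2$ block $S_k$ of $C_k$ has entries $x^\top D_{11}x/n$, $x^\top D_{12}y/\sqrt{np}$ and $y^\top D_{22}y/p$. On $\mathcal T$, the sum $n^{-1}\sum w_iw_i^\top$ over a bin converges to the integral of $h$ over that bin, evaluated at strength $\theta+O(\epsilon_0)$. The discarded norms are fixed by the sphere constraints. Substitution gives
$$S_k=\Lambda^\circ+O(\epsilon_0)+o_p(1).$$

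*Step 2 (an informative eigenvector).* Fix $\mu_1\in(\sqrt\mu,\mu)$. Lemma A.6(a) and submultiplicativity give, whp, $\|(\mathbf N')^m\|\le C\mu_1^m$ for all $m$.

The number $\mu$ is a simple eigenvalue of $J\otimes\Lambda^\circ$, with a positive eigenvector. Take a small closed disc centered at $\mu$ that lies in $\{|z|>\mu_1\}$ and contains no other eigenvalue of this matrix. Call its boundary $\mathcal C$.

Put $\mathbf R(z)=(z-\mathbf N')^{-1}$, $\mathbf Y=\operatorname{diag}(Y_k)$ and $\mathbf C=\operatorname{diag}(C_k)$. Expand $\mathbf R$ in its Neumann series, apply Lemma A.6(c) to each term, and let $\varepsilon\downarrow0$. Uniformly on the disc,
$$\mathbf Y^\top\mathbf J\mathbf R(z)\mathbf Y=z^{-1}J\otimes\operatorname{diag}(1,1,0,0,0,0)+o_p(1).\tag{6}$$
With $\mathbf S=\operatorname{diag}(S_k)(J\otimes I_2)$, this implies
$$\frac{\det(z-\mathbf N^0)}{\det(z-\mathbf N')}=\det\{I-\mathbf C\mathbf Y^\top\mathbf J\mathbf R(z)\mathbf Y\}=\det(I-\mathbf S/z)+o_p(1).$$
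For small $\epsilon_0$, Rouché's theorem shows that $\mathbf N^0$ has exactly one eigenvalue $z_0$ in the disc, which is therefore real. On $\mathcal C$, the Woodbury formula shows that $(z-\mathbf N^0)^{-1}$ is bounded and differs from $\mathbf R(z)$ by a matrix of bounded rank.

Let $\zeta^0$ be a unit eigenvector for $z_0$, and let $q\in\mathbb R^{2K}$ collect its $u$ and $v$ coordinates. We have $\zeta^0=\mathbf R(z_0)\mathbf Y\mathbf Ca$, where $a=\mathbf Y^\top\mathbf J\zeta^0$. The $(u,v)$ coordinates of $a$ are $(J\otimes I_2)q$, and by (6) its other coordinates are $o_p(1)$. Hence
$$z_0q=\mathbf Sq+o_p(1),\qquad1\le C\|q\|+o_p(1).$$
So $q$ is within $O(\epsilon_0)+o_p(1)$ of the line spanned by the positive eigenvector. In particular, $|\langle v,\zeta_K^0\rangle|\ge c$ whp.

*Step 3 (response to the shift).* With $\mathbf G=\operatorname{diag}(G_k)$, we have
$$\mathbf G^\top\mathbf N\mathbf G=\mathbf N^0+\mathbf A^0\boldsymbol\Delta,\qquad\boldsymbol\Delta=\mathbf G^\top\mathbf J\mathbf G-\mathbf J.$$
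The matrix $\boldsymbol\Delta$ has norm $O(\phi)$, and its range lies in $\mathbb R^K\otimes\operatorname{span}(v,v_\perp)$. For small $\epsilon_0$, there is still exactly one eigenvalue inside $\mathcal C$. Applying its spectral projection to $\zeta^0$ gives the eigenvector
$$\zeta=\zeta^0+\frac1{2\pi i}\oint_{\mathcal C}(z-\mathbf N^0)^{-1}\mathbf A^0\boldsymbol\Delta\,(z-\mathbf N^0-\mathbf A^0\boldsymbol\Delta)^{-1}\zeta^0\,dz,\tag{7}$$
with $\|\zeta-\zeta^0\|\le C\phi$.

The law of $\mathbf A^0$ is invariant under rotations of $\mathbb R^p$ that fix $v$. We may therefore treat $v_\perp$ as uniform on the unit sphere orthogonal to $v$ and independent of $\mathbf A^0$. Thus $\langle v_\perp,\zeta^0_K\rangle=O_p(p^{-1/2})$. Each of the $K^2$ blocks $W(z)$ of $(z-\mathbf N^0)^{-1}\mathbf A^0$ satisfies
$$v_\perp^\top W(z)v=o_p(1),\qquad v_\perp^\top W(z)v_\perp=p^{-1}\operatorname{tr}\{\Pi_2W(z)\}+o_p(1)=o_p(1).$$
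For the last equality, $W(z)$ differs by a bounded matrix of bounded rank from a block of $\sum_mz^{-m-1}(\mathbf N')^m\operatorname{diag}(A'_k)$. Lemma A.6(b) applies to every term of this series. Both estimates are uniform on $\mathcal C$ by equicontinuity.

Equation (7) now gives $\langle v_\perp,\zeta_K\rangle=O_p(p^{-1/2})+o_p(\phi)$. Since $\xi=\pm\mathbf G\zeta/\|\zeta\|$,
$$|\langle v_\perp,\hat y\rangle|=\frac{|\langle v,\zeta_K\rangle\sin\phi+\langle v_\perp,\zeta_K\rangle\cos\phi|}{\|\zeta\|}\in[c\phi,C\phi]\tag{8}$$
whp, provided $\phi\sqrt p\to\infty$.

*Step 4 (selection).* We have $v_\perp\sin\phi=(\delta-\langle\delta,v\rangle v)/\|b+\delta\|$ and $\|v\|_\infty=O(p^{-1/2})$. If $\delta\ne0$, the lower bound on $\beta$ gives $\phi\sqrt p\to\infty$, so (8) applies.

Give $\hat y$ a random sign. By rotation invariance, its component orthogonal to $v$ and $v_\perp$ has a uniform direction and norm at most one. Whp, all entries of this component are at most $2\sqrt{\log p/p}$ in size. Therefore
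$$\max_j|\hat y_j-a'\delta_j|\le(2+o(1))\sqrt{\log p/p}$$
for a scalar $a'$ with $c\le|a'|\le C$. When $\delta=0$, the same bound follows from invariance under the rotations that fix $v$. If the constant in the lower bound on $\beta$ is large, thresholding recovers $\mathcal S^*$. $\square$

**Proof of the remaining parts of Theorem 3.3:** Let $v'=(b+\delta)/\|b+\delta\|$ and work in environment $K$.

For (i), the function $h_{22}$ is strictly increasing and has mean one by (3). Its average over the top $R\le\alpha n$ components thus exceeds $1+c$. Lemma A.2 gives $(1+c')R\le\|y_T\|^2\le CR$ whp. Given $y$,
$$V^\top e_j=v_j'\,y/\sqrt p+(1-v_j'^2)^{1/2}\omega_j,$$
where $\omega_j$ is uniform on the unit sphere orthogonal to $y$. Gaussian and chi-square tail bounds, with a union bound over $j$, give
$$p\sum_{i\le R}(v_{ij}^{(K)})^2=R+v_j'^2(\|y_T\|^2-R)+O(\sqrt{R\log p}).$$
The middle term is $O(1)$ outside $\mathcal S^*$ and at least $c\beta^2R$ on $\mathcal S^*$. This proves (i).

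For (iii), we have $v_1^{(K)}=a'v'+\omega$ with $|a'|\ge c$ whp. The vector $\omega$ has a uniform direction orthogonal to $v'$. The argument of Step 4 applies.

For the final claim, fix $f$ and $b$, and shift only feature $j$ of the last environment by $\beta$. The likelihood ratio against no shift has second moment $e^{n\beta^2}\le p^{1/4}$. The argument of (5) completes the proof. $\square$

**Proof of Theorem 4.1:** For small $\nu(\mathcal W)$ we have $\lambda(\mathcal W)\le C\nu(\mathcal W)$, so $\alpha_{**}>0$. Lemma 3.1 gives $\alpha_{**}\le\alpha_*$.

A diagonal matrix is fixed when the signs of its $i$th row and $i$th column are changed together. It is also fixed by a sign change of an unpaired row or column. Equivariance therefore forces $\Psi$ to map diagonal matrices to diagonal matrices. Hence $\Psi(X)$ is determined by the spectrum and by $(u_i,v_i)_{i\in T}$, where $|T|\le R$ and $T$ depends only on the spectrum. After enlarging $T$ to $R\vee\lceil\log p\rceil$ indices, Lemmas A.2 to A.4 apply.

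Along subsequences, $n^{-1}\sum_{i\in T}\delta_{t_i}$ converges to a measure dominated by $\nu$. By Lyapunov's convexity theorem, its mass and the five integrals in (1) equal those of some set $\mathcal W$, and the attainable values form a compact set. Thus
$$\limsup_n\lambda_n\le\max_{\nu(\mathcal W)\le\alpha}\lambda(\mathcal W).$$
For $\alpha<\alpha_{**}$, this maximum is below $1/(K-1)$. Otherwise Lemma 3.1, applied to a slight enlargement of a maximizer, would contradict the definition of $\alpha_{**}$. The maximum is continuous in $\theta$, so the proof of Theorem 3.2 applies unchanged.

For $\alpha>\alpha_{**}$, choose a finite union of intervals $\mathcal W$ with $\nu(\mathcal W)<\alpha\wedge1\wedge\gamma$ and $(K-1)\lambda(\mathcal W)>1$. Retain the components whose $\nu$-quantiles lie in $\mathcal W$. This first stage is equivariant. The construction in Section 3.3 and the proof of Theorem 3.3(ii) use only that the retained set is a finite union of bins, so they apply with $\mathcal W$ in place of $\mathcal W_\alpha$. $\square$

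## References

Anonymous. SMART: A modular two-stage framework for structural representation attribution. Manuscript.

Baharav, Nicol, Irizarry & Ma (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. Preprint.

Baik, Ben Arous & Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*

Banks, Moore, Vershynin, Verzelen & Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory.*

Benaych-Georges (2009). Rectangular random matrices, related convolution. *Probab. Theory Relat. Fields.*

Benaych-Georges & Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*

Dudeja, Ma & Maleki (2020). Information theoretic limits for phase retrieval with subsampled Haar sensing matrices. *IEEE Trans. Inf. Theory.*

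Fan, Sun & Wang (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.*

Fan, Wang, Wang & Zhu (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.*

Fan, Yan & Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Guionnet & Maïda (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.*

Haagerup (1979). An example of a non nuclear C\*-algebra which has the metric approximation property. *Invent. Math.*

Krzakala, Moore, Mossel, Neeman, Sly, Zdeborová & Zhang (2013). Spectral redemption in clustering sparse networks. *PNAS.*

Male (2012). The norm of polynomials in large random and deterministic matrices. *Probab. Theory Relat. Fields.*

Paul (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica.*

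Perry, Wein, Bandeira & Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*

Ricard & Xu (2006). Khintchine type inequalities for reduced free products and applications. *J. Reine Angew. Math.*

Yang, Sen & Lu (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Zhu (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
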